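# THE EXACT $L_1$ ERROR OF THE BEST KERNEL ESTIMATE OF A DENSITY WITH POINT SINGULARITIES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We minimize the expected $L_1$ error of the kernel density estimate over the kernel itself, which may be signed, asymmetric, and dependent on both the sample size $n$ and the density $f$. We treat densities that have a finite moment of order greater than one and whose leading singularities are point singularities of some order $m>0$. This covers jumps, kinks, and all beta and gamma densities. We find the limit of $n^{m/(2m+1)}$ times the least error among sequences of kernels that concentrate at the origin. If the singular points are finitely many, of one type, and contained in an arithmetic progression, we also find the limit over all integrable kernels. For a single jump, the triangular kernel is asymptotically optimal. For a single kink, the limit equals an explicit expression if the characteristic function has no real zero, and exceeds it otherwise. For two unequal jumps, concentrating at the origin can be suboptimal.

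MATHEMATICS SUBJECT CLASSIFICATIONS: Primary: 62G07. Secondary: 62G20, 42A38, 41A44.

## 1. Introduction.

Draw $X_1,\dots,X_n$ independently from a density $f$ on the line. For any integrable real function $K$, put

$$f_{nK}(x)=\frac1n\sum_{i=1}^nK(x-X_i),\qquad J_n(K)=\int|f_{nK}-f|.$$

The smoothing factor is absorbed in $K$, and we write $k_h(x)=k(x/h)/h$ for dilations.

Devroye and Wand (1993), building on Devroye and Penrod (1984), Devroye and Györfi (1985) and Hall and Wand (1988), fixed a symmetric, square integrable, compactly supported density $k$. For a large class of $f$, they showed that $n^{2/5}\inf_h\mathbf EJ_n(k_h)$ tends to a constant depending on $k$ times a functional $Q(f)$. They proposed $Q(f)$ as a measure of how hard $f$ is to estimate.

Part of $Q(f)$, however, is the price of using a nonnegative kernel. For smoother densities, signed kernels improve even the rate (Bretagnolle and Huber, 1979; Devroye, 1992). The difficulty that $f$ presents to the kernel method as a whole is

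$$\inf_K\mathbf EJ_n(K).$$

The corresponding $L_2$ problem was solved by Watson and Leadbetter (1963); see van Eeden (1985) and Cline and Hart (1991) for densities with jumps and kinks. The $L_2$ solution rests on Parseval's identity, which has no $L_1$ counterpart. The closest $L_1$ results that we know are the lower bounds of Devroye (1988) for kernels that vary with $n$.

We obtain the exact asymptotic error for densities with point singularities, in the two settings described in the abstract. Three features are absent from the theory for a fixed nonnegative kernel.

- The smooth part of the bias can often be removed without cost. The shape of $f$ then enters only through $\int\sqrt f$ and the sizes of the singularities.
- For kinks, whether it can be removed depends on the real zeros of the characteristic function.
- A kernel may gain from *echoes*: narrow bumps away from the origin, which use one singularity to cancel the bias at another.

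The optimal kernels depend on $f$, so these results are benchmarks rather than procedures.

## 2. Main result.

Write $\hat g(\xi)=\int e^{-i\xi x}g(x)\,dx$. Let $\mathcal A$ be the algebra of Fourier transforms of integrable functions, with $\|\hat g\|_{\mathcal A}=\|g\|_1$. A *symbol of order* $m>0$ is a function $\gamma$ with $\gamma(\xi)=c\,\xi^{-m}$ for $\xi>0$, where $c\in\mathbb C$, and $\gamma(-\xi)=\overline{\gamma(\xi)}$. The symbols of order $m$ form a real vector space of dimension two.

A density $f$ belongs to $\mathcal S_m$ if $\int|x|^{1+\epsilon}f<\infty$ for some $\epsilon>0$ and, for $\xi\ne0$,

$$\hat f=\sum_{i=1}^d\gamma_i\,\hat\mu_i,\qquad \mu_i=\sum_ja_{ij}\delta_{x_j}+v_i(x)\,dx. \tag{1}$$

Here $d\in\{1,2\}$, the $\gamma_i$ are linearly independent symbols of order $m$, and the $\mu_i$ are finite real measures whose atomic parts are linearly independent (nonzero, if $d=1$). The distinct points $x_j$ that carry an atom are the *singular points*, and $d$ is the number of *types*. When $d=1$ we drop the index $i$. By the Cauchy–Schwarz inequality, $S=\int\sqrt f$ is finite.

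**REMARK 1. MEMBERS OF $\mathcal S_m$.** The main case is that of an integer $m$ with $d=1$ and $\gamma=(i\xi)^{-m}$, which we call the *standard case*. Then $\mu=f^{(m)}$, the $a_j$ are the jumps of $f^{(m-1)}$, and $v$ is the ordinary $m$-th derivative.

For any $m>0$, the gamma density with shape $m$ has $(i\xi)^m\hat f=(1-(1+i\xi)^{-1})^m$. The binomial series converges absolutely, so (1) holds with $\gamma=(i\xi)^{-m}$ and $\mu=\delta_0+v\,dx$.

A beta density is a finite linear combination of gamma densities placed at $0$, reflected gamma densities placed at $1$, and a function with any desired number of integrable derivatives. Terms of order above $m$ contribute only to the $v_i$, by the dyadic decomposition in Lemma 2. Thus beta $(m,m')$ is in $\mathcal S_m$ for $m\le m'$. It has one singular point if $m<m'$. If $m=m'$ it has two, and $d=1$ exactly when $m$ is an integer. □

Let $N$ be standard normal. For integrable functions $\sigma\ge0$ and $w$, define

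$$\Psi(\sigma,w)=\int\mathbf E|\sigma(x)N+w(x)|\,dx.$$

This is nondecreasing in $\sigma$ and 1-Lipschitz in each argument for the $L_1$ norm. Also, $\Psi(\sigma,w)\ge\Psi(\sigma,0)=\sqrt{2/\pi}\int\sigma$.

A *configuration* is a family $\mathbf k=(k^y)_{y\in\mathbb R}$ of real functions, all but finitely many zero, each bounded by a multiple of $(1+|t|)^{-1-m}$, such that

$$(\hat k^y-I_{y=0})\,\gamma_i=\hat L_i^y\quad\text{for some }L_i^y\in L_1. \tag{2}$$

It stands for the kernel $\sum_yk^y_h(\cdot-y)$, and the $k^y$ with $y\neq0$ are the echoes. Letting $\xi\to0$ shows that $\int k^y=I_{y=0}$. A configuration without echoes is called *simple*, and we then write $k$ and $L_i$. In the standard case, (2) says that $L^{(m)}=k-\delta_0$.

To a configuration we attach

$$u^z=\sum_{i,j}a_{ij}L_i^{z-x_j},\qquad w=\sum_{i,y}\Big(\int L_i^y\Big)v_i(\cdot-y),\qquad \sigma^2=\sum_y\|k^y\|_2^2\,f(\cdot-y).$$

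These describe, in order, the bias near the point $z$, the bias elsewhere, and the variance. For $g\in L_1$, define the cost

$$C(\mathbf k,g)=\sum_z\|u^z\|_1+\Psi(\sigma,\,w+g*f).$$

Let $Q_{\rm all}(f)$ be the infimum of $C(\mathbf k,g)$ over all $\mathbf k$ and $g$, and let $Q_{\rm loc}(f)$ be the infimum over simple $\mathbf k$ and all $g$. Finally, call a sequence of integrable kernels *local* if $\int_{|x|>\delta}|K_n|\to0$ for every $\delta>0$.

**THEOREM 1.** *Let $f\in\mathcal S_m$. Then $0<Q_{\rm all}(f)\le Q_{\rm loc}(f)<\infty$, and the following hold.*

*(a) Every local sequence satisfies*
$$\liminf_{n\to\infty}n^{m/(2m+1)}\,\mathbf EJ_n(K_n)\ge Q_{\rm loc}(f),$$
*and for some local sequence the limit exists and equals $Q_{\rm loc}(f)$.*

*(b) Suppose that $d=1$ and that the singular points are finitely many and contained in an arithmetic progression. (The last condition is automatic for at most two points.) Then*
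$$n^{m/(2m+1)}\inf_{K\in L_1}\mathbf EJ_n(K)\to Q_{\rm all}(f).$$

*(c) If there is only one singular point, then $Q_{\rm all}(f)=Q_{\rm loc}(f)$.*

*All of this remains true for kernels constrained to integrate to one, provided that $g$ is constrained to integrate to zero in both functionals.*

**REMARK 2. WHAT IS NOT COVERED.** We do not treat measures $\mu_i$ with a singular continuous part. When $d=2$, or when the singular points violate the assumption in (b), we determine the limit only for local sequences. □

## 3. A simpler measure of difficulty.

Kernels are unconstrained from here until Section 5. For $d=1$, put $\Delta=\sum_j|a_j|$ and

$$B^*(f)=c(\gamma)\,S^{2m/(2m+1)}\,\Delta^{1/(2m+1)},\qquad c(\gamma)=\inf_k\Big(\sqrt{2/\pi}\,\|k\|_2+\|L\|_1\Big),$$

where the infimum runs over simple configurations. Replacing $k$ by $k_\lambda$ multiplies $\|k\|_2$ by $\lambda^{-1/2}$ and $\|L\|_1$ by $\lambda^m$. Hence

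$$B^*(f)=\inf_k\Big(\sqrt{2/\pi}\,S\|k\|_2+\Delta\|L\|_1\Big). \tag{3}$$

In the standard case we write $c_m$ for $c(\gamma)$.

**THEOREM 2.** *Let $f\in\mathcal S_m$ with $d=1$. Then $Q_{\rm loc}(f)\ge B^*(f)$, with equality in each of these cases:*

*(i) $\hat f$ has no real zero;*

*(ii) $v=0$;*

*(iii) $m$ is odd and we are in the standard case.*

*If instead $d=2$, then $Q_{\rm loc}(f)=\inf_k\big(\sqrt{2/\pi}\,S\|k\|_2+\sum_j\|u^{x_j}\|_1\big)$.*

**PROOF.** The inequality follows from (3) and $\Psi(\sigma,w)\ge\Psi(\sigma,0)$. Equality holds if $v$ is in the $L_1$ closure of $\{g*f:g\in L_1\}$. This is trivial in case (ii), and it is Wiener's Tauberian theorem in case (i).

In case (iii), replace $k$ by its even part. This replaces $L$ by its odd part, increases neither norm, and makes $w=0$.

If $d=2$, then $\gamma_2/\gamma_1$ equals a nonreal number $\zeta$ for $\xi>0$ and equals $\bar\zeta$ for $\xi<0$. Since $\hat L_2=(\gamma_2/\gamma_1)\hat L_1$ is continuous at zero,

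$$\int L_1=\int L_2=0. \tag{4}$$

So $w=0$, and $g=0$ is optimal. □

The extremal problem that defines $c_m$ also arises in the theory of inequalities between derivatives and in pointwise minimax estimation. For $m=2$ its solution is the chattering curve of Fuller (1963); see Gabushin (1968), Leonov (1997) and Zhao (1997). We verify what we need directly.

**LEMMA 1 (TWO CONSTANTS).** *We have $c_1=(3/\pi)^{1/3}$, attained by a triangular kernel. We have $c_2=0.7045\ldots$, given exactly by (6) below. It is attained by a compactly supported quadratic spline with infinitely many sign changes, whose $L$ has a positive integral.*

**PROOF.** Let $m\in\{1,2\}$, and let $W$ have compact support and satisfy $|W^{(m)}|\le1$. Testing $L^{(m)}=k-\delta_0$ against $W$ gives

$$\|W\|_2\|k\|_2+\|L\|_1-W(0)=\Big(\|W\|_2\|k\|_2-\int kW\Big)+\int\Big(|L|+(-1)^mLW^{(m)}\Big)\ge0. \tag{5}$$

If some $k$ gives equality, then by scaling $c_m=W(0)\big(\sqrt{2/\pi}/\|W\|_2\big)^{2m/(2m+1)}$.

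For $m=1$, take $W=k=(1-|t|)_+$. Then $\|k\|_2^2=2/3$ and $\|L\|_1=1/3$, so equality holds.

For $m=2$, let $q=0.242121\ldots$ be the solution in $(0,1)$ of $q+1/q=(3+\sqrt{33})/2$. It satisfies $q^4-3q^3-4q^2-3q+1=0$. Put $P(t)=p_1t+p_2t^2/2+p_3t^3/6-t^4/24$, where

$$p_1=\frac{1-3q+q^2}{6(1+q^2)(1+q^3)},\qquad p_2=\frac{q-1}{2(1+q)(1+q^2)},\qquad p_3=\frac1{1+q}.$$

Substitution gives $P^{(r)}(1)=-q^{4-r}P^{(r)}(0)$ for $r=1,2,3$, and

$$24(1+q^2)(1+q^3)P(1)=(1-q)(q^4-3q^3-4q^2-3q+1)=0.$$

The quadratic $P(t)/(t(1-t))$ has its minimum at $2p_3-1/2>1$ and equals $q^3p_1>0$ at $t=1$. So $P>0$ on $(0,1)$.

Define $U=P$ on $[0,1]$, extend it by $U(1+qt)=-q^4U(t)$, and set $U=0$ from $1/(1-q)$ on. Then $U\in C^3$, $U''''=-\operatorname{sgn}U$ almost everywhere, and $U'''(p_3)=0$. Let $s=-U'(p_3)=0.0064939\ldots$, and put

$$W(t)=U''(p_3+|t|),\qquad k=\frac W{2s},\qquad L(t)=\frac{U(p_3+|t|)}{2s}.$$

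Then $L''=k-\delta_0$ and $W''=-\operatorname{sgn}L$, so equality holds in (5).

Since $k$ is optimal among its own dilations, $\|W\|_2\|k\|_2=4\|L\|_1$. Hence $\|L\|_1=W(0)/5$ and $\|W\|_2^2=8sW(0)/5$. As $W(0)=p_2+p_3^2/2=0.0358919\ldots$, we get

$$c_2=\left(\frac{25\,W(0)^3}{16\pi^2s^2}\right)^{1/5}=0.7045\ldots. \tag{6}$$

Finally, $\int_{p_3}^\infty|U|=sW(0)/5>4\cdot10^{-5}$. The negative part of $U$ has mass $q^5(1-q^{10})^{-1}\int_0^1P<3\cdot10^{-6}$. Thus $\int L>0$. □

For kinks, a condition such as (i) in Theorem 2 is really needed.

**THEOREM 3.** *Let $f\in\mathcal S_2$, in the standard case. Then $Q_{\rm loc}(f)=B^*(f)$ if and only if $v$ is in the $L_1$ closure of $\{g*f:g\in L_1\}$. In particular, if $f'$ has exactly one jump, then*

$$\lim_{n\to\infty}n^{2/5}\inf_{K\in L_1}\mathbf EJ_n(K)\ \ge\ c_2\Big(\int\sqrt f\Big)^{4/5}\Delta^{1/5},$$

*with equality if and only if $\hat f$ has no real zero.*

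**PROOF.** Sufficiency was shown in Theorem 2. Conversely, suppose that $v$ is at positive distance from the closure, but that simple pairs $(k_r,g_r)$ have costs tending to $B^*(f)$. Let $L_r$ belong to $k_r$, and put $b_r=\int L_r$.

By (3), the $k_r$ form a minimizing sequence for (3), and $\|k_r\|_2$ is bounded. Jensen's inequality gives

$$\Psi(\alpha\sqrt f,w)\ge\mathbf E\big|\alpha SN+\|w\|_1\big|.$$

This forces $\|b_rv+g_r*f\|_1\to0$, and therefore $b_r\to0$.

After one fixed dilation, both terms on the right of (5) tend to zero along the sequence. The second term shows that $\int|L_r|\to0$ off the smallest interval that supports $W$. The first shows that, along a subsequence, $k_r\to\lambda W$ in $L_2$ for some $\lambda\ge0$.

Let $\phi$ be smooth, compactly supported, and equal to one on that interval. Testing $L_r''=k_r-\delta_0$ against $\phi$ gives $\lambda\int W=1$, so $\lambda W$ is the kernel of Lemma 1. Testing against $t^2\phi/2$ gives $b_r\to\lambda\int t^2W/2=\int L>0$. This is a contradiction.

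If $\hat f(\xi)=0$, then $\hat v(\xi)=-\sum_ja_je^{-i\xi x_j}$, while the transform of every element of the closure vanishes at $\xi$. With one jump, that sum is nonzero. Theorems 1 and 2 complete the proof. □

The next result shows that the two functionals of Theorem 1 can differ.

**THEOREM 4.** *Let $f\in\mathcal S_1$, in the standard case, have exactly two jumps $a_1,a_2$, with $|a_1|>|a_2|$. Put $D=x_2-x_1$, and assume that $f(x-D)\le Cf(x)$ almost everywhere for some constant $C$. Then $Q_{\rm all}(f)<Q_{\rm loc}(f)$.*

An example is $f(x)=\theta e^{-x}I_{x>0}+(1-\theta)e^{1-x}I_{x>1}$ with $1/2<\theta<1$.

**PROOF.** Let $k$ be the triangular kernel that attains (3), so that its cost is $Q_{\rm loc}(f)$. Let $\zeta\not\equiv0$ be smooth and even, with $0\le\zeta\le1$, supported inside $\{L\ne0\}\setminus\{0\}$. Add the echo $k^D=(L^D)'$, where $L^D=-\epsilon\operatorname{sgn}(a_1a_2)\,\zeta L$.

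The nonzero $u^z$ are $a_1L$, $a_2L+a_1L^D$ and $a_2L^D$. For small $\epsilon>0$, their norms add up to

$$\Delta\|L\|_1-\epsilon\,(|a_1|-|a_2|)\,\|\zeta L\|_1.$$

Since $L$ and $L^D$ are odd, $w=0$. By assumption, $\sigma\le(1+O(\epsilon^2))\|k\|_2\sqrt f$. So the cost decreases for small $\epsilon$. □

## 4. Hunting for the best kernel.

In the first five examples, the infimum is over all integrable kernels.

- **THE EXPONENTIAL DENSITY.** For every standard $f\in\mathcal S_1$ with a single jump,
$$\inf_K\mathbf EJ_n(K)\sim\left(\frac{3S^2\Delta}{\pi n}\right)^{1/3}.$$
The triangular kernel with smoothing factor $(3S^2/(\pi\Delta^2n))^{1/3}$ achieves this. For the exponential density, the constant is $(12/\pi)^{1/3}=1.563\ldots$.

- **THE UNIFORM DENSITY.** Suppose that there are two jumps of the same absolute size $a$, with $D=x_2-x_1$. For every configuration and every integer $l$,
$$\|u^{x_1+lD}\|_1\ge a\,\Big|\|L^{lD}\|_1-\|L^{(l-1)D}\|_1\Big|.$$
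Summing over $l$ gives $\sum_z\|u^z\|_1\ge2a\|L^0\|_1$. Since $\sigma\ge\|k^0\|_2\sqrt f$, echoes do not help, and the previous formula holds. For the uniform density, the constant is $(6/\pi)^{1/3}=1.240\ldots$.

- **THE LAPLACE DENSITY.** There is one kink, $\hat f$ has no real zero, and $S^4\Delta=64$. The least error is asymptotic to $64^{1/5}c_2\,n^{-2/5}=(1.618\ldots)\,n^{-2/5}$.

- **THE ISOSCELES TRIANGLE.** Let $f=(1-|x|)_+$, so that $\mu=\delta_{-1}-2\delta_0+\delta_1$. Every configuration has $\sum_{z\in\mathbb Z}u^z=0$. Hence
$$\sum_z\|u^z\|_1\ge2\|u^0\|_1=4\,\big\|L^0-\tfrac12(L^1+L^{-1})\big\|_1.$$
Integrating $\sigma$ separately over $[-1,1]$, $[1,2]$ and $[-2,-1]$ gives
$$\int\sigma\ge S\Big(\|k^0\|_2+\tfrac12\|k^1\|_2+\tfrac12\|k^{-1}\|_2\Big).$$
So the simple configuration $k^0-\frac12(k^1+k^{-1})$ costs no more, and $Q_{\rm all}=B^*$. The least error is asymptotic to $4\cdot3^{-4/5}c_2\,n^{-2/5}=(1.170\ldots)\,n^{-2/5}$.

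- **THE GAMMA FAMILY.** For every shape $m>0$, there is one singular point and $\hat f$ has no real zero. The least error is asymptotic to $c((i\xi)^{-m})\,(S^2/n)^{m/(2m+1)}$.

- **PIECEWISE LINEAR DENSITIES.** Let $f$ be continuous and linear on finitely many pieces. Then $v=0$ and $Q_{\rm loc}=c_2S^{4/5}\Delta^{1/5}$. By Devroye and Wand (1993), Epanechnikov's kernel gives the same expression with $c_2$ replaced by $5(8\pi)^{-2/5}(9/250)^{1/5}=0.7081\ldots$. The ratio is $0.9948\ldots$. On this family, their $Q(f)$ thus describes the best local sequence of signed kernels to within $0.6$ percent.

- **THE BETA (2,2) DENSITY.** For $f=\frac34(1-x^2)_+$, the transform $\hat f$ vanishes at the nonzero solutions of $\tan\xi=\xi$. At these points $\sum_ja_je^{-i\xi x_j}=3\cos\xi\neq0$. By Theorem 3, $Q_{\rm loc}>B^*$.

## 5. Proof of Theorem 1.

Throughout, $h=n^{-1/(2m+1)}$, so that $h^m=(nh)^{-1/2}$. Fix an even smooth function $\chi$ that equals one on $[-1,1]$ and vanishes off $[-2,2]$, and write $\chi_{[\delta]}(\xi)=\chi(\xi/\delta)$.

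For the lower bound, we magnify an arbitrary kernel around each relevant point and pass to the limit, in the spirit of concentration-compactness (Lions, 1984). We then show that the limiting object costs no less than a configuration.

**LEMMA 2 (FOURIER FACTS).** *Let $\gamma\neq0$ be a symbol of order $m$.*

*(a) $(1-\chi_{[\delta]})\gamma\in\mathcal A$, and $\chi_{[\delta]}/\gamma$ is the transform of a function bounded by a multiple of $(1+|t|)^{-1-m}$.*

*(b) If $F\in\mathcal A$, then $\|(F-F(0))\chi_{[\delta]}\|_{\mathcal A}\to0$ as $\delta\to0$.*

*(c) Multiplication by $\gamma$ or by $1/\gamma$ is bounded on the elements of $\mathcal A$ supported in a fixed compact subset of $\mathbb R\setminus\{0\}$.*

**PROOF.** Put $\rho=\chi-\chi_{[1/2]}$. The inverse transform of $\rho(2^{-l}\xi)\gamma(\xi)^{\pm1}$ is $2^{l(1\mp m)}\theta_\pm(2^lt)$ for fixed Schwartz functions $\theta_\pm$. Summing over $l\ge1$ for $\gamma$, and over $l\le0$ for $1/\gamma$, gives (a) for $\delta=1$, and other $\delta$ follow by scaling. Part (b) follows from the continuity of translation in $L_1$. For (c), multiply $\gamma^{\pm1}$ by a smooth cutoff. □

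**LEMMA 3 (NORMAL APPROXIMATION).** *Let $K$ be bounded and integrable, and put $s_K=\sqrt{K^2*f/n}$. For all $x$ and all real $b$,*

$$\Big|\mathbf E\big|f_{nK}(x)-K*f(x)+b\big|-\mathbf E\big|s_K(x)N+b\big|\Big|\le\frac{c_0\|K\|_\infty}n+\frac{|K*f(x)|}{\sqrt n},$$

*where $c_0$ is a universal constant.*

**PROOF.** We use the $L_1$ Berry–Esseen theorem (Goldstein, 2010; see also Devroye and Györfi, 1985, Chapter 5). For i.i.d. centered $Y_i$ and any 1-Lipschitz function, the expectations of that function at $n^{-1}\sum Y_i$ and at a centered normal variable of the same variance differ by at most a universal multiple of $\mathbf E|Y_1|^3/(n\mathbf EY_1^2)$. Here $|Y_i|\le2\|K\|_\infty$. The standard deviation of $f_{nK}(x)$ is within $|K*f(x)|/\sqrt n$ of $s_K(x)$. □

**LEMMA 4 (SEPARATION).** *Let $\sum_z\|u^z\|_1<\infty$, the sum being over countably many points. Let $w_n\in L_1$ satisfy $\int_{|x-z|\le Mh}|w_n|\to0$ for each such $z$ and each $M$. Then, for every integrable $\sigma\geq0$,*

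$$\Psi\Big(\sigma,\ w_n+\sum_zu^z_h(\cdot-z)\Big)=\Psi(\sigma,w_n)+\sum_z\|u^z\|_1+o(1).$$

**PROOF.** By the Lipschitz property, we may assume that there are finitely many $u^z$, all supported in $[-M,M]$. The intervals $|x-z|\le Mh$ are eventually disjoint, and the integrals of $\sigma$ and $|w_n|$ over them tend to zero. Off these intervals the two integrands agree. □

**LEMMA 5 (UPPER BOUND).** *Let $\mathbf k$ be a configuration, let $g\in L_1$, and put $\tilde K_n=\sum_yk_h^y(\cdot-y)$. Then*

$$\Big\|h^{-m}(\tilde K_n*f-f)-\sum_zu^z_h(\cdot-z)-w\Big\|_1\to0, \tag{7}$$

*and $\limsup h^{-m}\,\mathbf EJ_n(\tilde K_n+h^mg)\le C(\mathbf k,g)$.*

**PROOF.** By (1), (2) and the identity $\gamma_i(\xi)=h^m\gamma_i(h\xi)$,

$$h^{-m}(\tilde K_n*f-f)=\sum_{i,y}\big((L_i^y)_h*\mu_i\big)(\cdot-y).$$

Since $L_h*v\to(\int L)v$ in $L_1$ for all integrable $L$ and $v$, this gives (7).

By the law of large numbers in $L_1$, $\mathbf E\|f_{ng}-g*f\|_1\to0$. So we may replace $f_{ng}$ by $g*f$. Put $\beta_n=h^{-m}(\tilde K_n*f-f)+g*f$.

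We have $h^{-2m}s_{\tilde K_n}^2=h\tilde K_n^2*f\to\sigma^2$ in $L_1$. Therefore $h^{-m}s_{\tilde K_n}\to\sigma$ in $L_1[-R,R]$ for each $R$. The error terms of Lemma 3 integrate over $[-R,R]$ to $O(h^{2m})+O(n^{-1/2})=o(h^m)$.

Off $[-R,R]$, the expected absolute error is at most $s_{\tilde K_n}+h^m|\beta_n|$. We may take $\epsilon<2m$ in the moment condition. Then $\int|x|^{1+\epsilon}\,h\tilde K_n^2*f$ is bounded in $n$, and the Cauchy–Schwarz inequality gives

$$h^{-m}\int_{|x|>R}s_{\tilde K_n}=O(R^{-\epsilon/2}),$$

uniformly in $n$. Letting $n\to\infty$ and then $R\to\infty$, we obtain

$$h^{-m}\,\mathbf EJ_n(\tilde K_n+h^mg)\le\Psi(\sigma,\beta_n)+o(1).$$

Now apply (7) and Lemma 4. □

**LEMMA 6 (REDUCTION TO BAND-LIMITED KERNELS).** *Let $\mathbf EJ_n(K_n)=O(h^m)$ along a subsequence, and let $\epsilon>0$. There are a constant $T$ and integrable kernels $K_n'$, with $\hat K_n'$ supported in $[-T/h,T/h]$ and $\int K_n'=\int K_n$, such that*

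$$\mathbf EJ_n(K_n')\le(1+\epsilon)\,\mathbf EJ_n(K_n)+\epsilon h^m.$$

*If $(K_n)$ is local, then so is $(K_n')$ along the subsequence.*

**PROOF.** Take a Schwartz density $\varphi$ whose transform has compact support, and put $\hat V=\hat\varphi+(1-\hat\varphi)\chi_{[\delta]}$. Then $V$ is a Schwartz function and $\hat V=1$ near zero. By Lemma 2(b), $\|V\|_1\le1+\epsilon$ for small $\delta$.

By Lemma 2(a) and (1), $\|V_\lambda*f-f\|_1\le C\lambda^m$ for all $\lambda>0$. Take $K_n'=K_n*V_{\eta h}$ with $C\eta^m\le\epsilon$. The inequality follows from

$$f_{nK_n'}-f=V_{\eta h}*(f_{nK_n}-f)+(V_{\eta h}*f-f).$$

Conditioning on $X_1$ shows that $\mathbf E\|f_{nK}\|_1\ge\|K\|_1/n-\|K*f\|_1$. Hence $\|K_n\|_1=O(n)$. Since $V$ decays faster than any power, locality is preserved. □

In the next two lemmas, $K_n$ is integrable, $\hat K_n$ is supported in $[-T/h,T/h]$, and $\mathbf EJ_n(K_n)=O(h^m)$ along a subsequence. We put

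$$\kappa_n(t)=hK_n(ht),\qquad \beta_n=h^{-m}(K_n*f-f).$$

By Jensen's inequality, $\|\beta_n\|_1=O(1)$.

**LEMMA 7 (A PRIORI BOUND).** *We have $\|\kappa_n\|_2=O(1)$ and $\|K_n\|_\infty=O(1/h)$.*

**PROOF.** Put $\alpha=\|K_n\|_2/\sqrt n$ and $\tau=\|K_n\|_\infty/n$. Band-limitation gives $\|K_n\|_\infty\le\sqrt{T/(\pi h)}\,\|K_n\|_2$. So $\tau\le\alpha$ for large $n$, and it suffices to prove that $\alpha=O(h^m)$.

Let $\Xi=f_{nK_n}(x)-K_n*f(x)$ have variance $r^2$. Then $\mathbf E\Xi^4\le3r^4+4\tau^2r^2$. By Hölder's inequality,

$$\mathbf E|\Xi|\ge\frac{r^3}{(\mathbf E\Xi^4)^{1/2}}\ge\frac13G(r),\qquad G(r)=\min(r,\ r^2/\tau).$$

The function $G$ is 2-Lipschitz, and $G(\sqrt t)$ is concave in $t$. Moreover, $s_{K_n}^2$ is $\alpha^2$ times the convolution of $f$ with a density. Jensen's inequality therefore gives

$$\alpha\int\min(\sqrt f,f)\le\int G(\alpha\sqrt f)\le\int G(s_{K_n})\le6\,\mathbf EJ_n(K_n)+\frac{2\|K_n*f\|_1}{\sqrt n}=O(h^m).\quad\square$$

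**LEMMA 8 (LIMIT PROFILES).** *Let $Z$ be a countable set containing the singular points, and let $Y=\{z-x_j:z\in Z,\ x_j\text{ singular}\}$. There are $k^y\in L_2$ for $y\in Y$, with transforms supported in $[-T,T]$, and $u^z\in L_1$ for $z\in Z$, with the following properties.*

*The function $\sigma=(\sum_y\|k^y\|_2^2f(\cdot-y))^{1/2}$ is integrable, $\sum_z\|u^z\|_1<\infty$, and almost everywhere*

$$\hat u^z=\sum_{i,j}a_{ij}\gamma_i\,\big(\hat k^{z-x_j}-I_{z=x_j}\big). \tag{8}$$

*Along a further subsequence, with $w_n=\beta_n-\sum_zu^z_h(\cdot-z)$,*

$$h^{-m}\,\mathbf EJ_n(K_n)\ge\sum_z\|u^z\|_1+\Psi(\sigma,w_n)-o(1). \tag{9}$$

*If $(K_n)$ is local, then $k^y=0$ for $y\ne0$.*

**PROOF.** *Part 1: extraction.* By Lemma 7 and a diagonal argument, we may assume that $\kappa_n(\cdot+y/h)\to k^y$ weakly in $L_2$ for all $y\in Y$. Band-limitation makes the convergence pointwise and bounded. For a local sequence and $y\neq0$, we have $\int_{|x-y|\le Mh}|K_n|\to0$ for every $M$, so $k^y=0$.

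Let $u_n^z(t)=h\beta_n(z+ht)$. Split $\hat\beta_n$ by the cutoff $\chi_{[T/h]}$.

- The low-frequency part of $u_n^z$ is the convolution of a fixed Schwartz function with a sequence bounded in $L_1$. It is therefore bounded and equicontinuous.
- The high-frequency part of $\beta_n$ equals $-\sum_i(H_i)_h*\mu_i$, where $\hat H_i=(1-\chi_{[T]})\gamma_i\in\mathcal A$. After magnification at $z$, it converges locally in $L_1$ to $-\sum_i\mu_i(\{z\})H_i$.

Along a subsequence, then, $u_n^z\to u^z$ locally in $L_1$ for every $z\in Z$. By Fatou's lemma, $\sum_z\|u^z\|_1\le\liminf\|\beta_n\|_1<\infty$. It also follows that $\int_{|x-z|\le Mh}|w_n|\to0$ for each $z\in Z$ and each $M$.

*Part 2: identification.* Let $\hat\phi$ be smooth and compactly supported in $\mathbb R\setminus\{0\}$. Define Schwartz functions $\phi^i$ by $\hat\phi^i=\gamma_i\hat\phi$, and put $G_{ni}=\kappa_n*\phi^i-\phi^i$. Taking transforms shows that $\beta_n*\phi_h=\sum_i(G_{ni})_h*\mu_i$. Evaluating at $z$ and multiplying by $h$ gives

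$$(u_n^z*\phi)(0)=\sum_i\int G_{ni}\Big(\frac{z-x}h\Big)\,\mu_i(dx).$$

The left side tends to $(u^z*\phi)(0)$.

The $G_{ni}$ are bounded in $L_\infty$ and in $L_2$. So $x\mapsto G_{ni}((z-x)/h)$ is bounded and tends to zero in $L_2$, and the contribution of $v_i$ vanishes in the limit. At an atom,

$$G_{ni}\Big(\frac{z-x_j}h\Big)\to(k^{z-x_j}*\phi^i)(0)-I_{z=x_j}\,\phi^i(0).$$

Dominated convergence over $j$ and the arbitrariness of $\phi$ give (8).

*Part 3: the error.* Fix a finite set $Y'\subseteq Y$ and numbers $M,R>0$. Discard from $K_n^2$ everything outside the intervals $|x-y|\le Mh$, $y\in Y'$. This bounds $h^{-2m}s_{K_n}^2=hK_n^2*f$ from below by a sequence that converges in $L_1$ to

$$\bar\sigma^2=\sum_{y\in Y'}f(\cdot-y)\int_{-M}^M(k^y)^2.$$

On $[-R,R]$ apply Lemmas 3 and 7. Elsewhere use $\mathbf E|f_{nK_n}-f|\ge h^m|\beta_n|$. This gives

$$h^{-m}\,\mathbf EJ_n(K_n)\ge\Psi(\bar\sigma,\beta_n)-\int_{|x|>R}\bar\sigma-o(1).$$

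Letting $R\to\infty$ bounds $\int\bar\sigma$ independently of $M$ and $Y'$. By monotone convergence, $\sigma$ is integrable and $\bar\sigma\to\sigma$ in $L_1$ as $M$ and $Y'$ increase. Hence $h^{-m}\,\mathbf EJ_n(K_n)\ge\Psi(\sigma,\beta_n)-o(1)$, and Lemma 4 gives (9). □

The profiles need not form a configuration. There may be infinitely many of them, they may decay slowly, and only the combinations (8) are known to be integrable. The next lemma repairs this.

**LEMMA 9 (APPROXIMATION BY CONFIGURATIONS).** *In Lemma 8, assume one of the following.*

*(A) $Z$ is the set of singular points, and $k^y=0$ for all $y\in Y\setminus\{0\}$.*

*(B) $d=1$, the singular points are finitely many, and $Z$ is a two-sided arithmetic progression containing them.*

*Then for every $\epsilon>0$ there is a configuration $\tilde{\mathbf k}$, simple in case (A), such that*

$$\sum_z\|\tilde u^z-u^z\|_1\le\epsilon,\qquad\|\tilde\sigma-\sigma\|_1\le\epsilon.$$

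**PROOF.** Let $\omega$ be a real Schwartz function with $\omega(0)=1$ and compactly supported transform, and put $\omega^\eta(t)=\omega(\eta t)$. In both cases, $\|\tilde\sigma-\sigma\|_1\le S\sum_y\|\tilde k^y-k^y\|_2$.

*Case (A).* Write $k=k^0$. The matrix $(a_{ij})$ has rank $d$, so (8) shows that $(\hat k-1)\gamma_i=\hat L_i$ with $L_i\in L_1$. Put $b_i=\int L_i$. The argument for (4) gives $b_1=b_2=0$ if $d=2$. By Lemma 2(a), $\hat k=\chi_{[T]}(1+\hat L_1/\gamma_1)\in\mathcal A$.

Define $r\in L_1$ by $\hat r=(1-\chi_{[\delta]})\hat k$, and define $\tilde k$ by

$$\widehat{\tilde k}=\chi_{[\delta]}\,(1+b_1/\gamma_1)+\widehat{r\omega^\eta}.$$

For small $\eta$, the last term is smooth and supported in a fixed compact subset of $\mathbb R\setminus\{0\}$. By Lemma 2(a), $\tilde k$ is a simple configuration. Moreover,

$$\widehat{\tilde L_i}-\hat L_i=\chi_{[\delta]}(b_i-\hat L_i)+\gamma_i\,\widehat{r(\omega^\eta-1)}.$$

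Choose $\delta$ small and then $\eta$ small. By Lemma 2(b) and (c), this difference is small in $\mathcal A$. Also $\|\tilde k-k\|_2$ is small. Since $\sum|a_{ij}|<\infty$, the claim follows.

*Case (B).* After a translation, $Z=Y=D\mathbb Z$ with $D>0$. Index everything by integers, and let $a_l$ be the mass of $\mu$ at $lD$. We write $a\star c$ for convolution of sequences.

Choose an interval $E$ of length $D$ with $\int_E\sqrt f>0$. Integrating $\sigma$ over the translates $E+lD$ shows that

$$\sum_l\|k^l\|_2<\infty. \tag{10}$$

Put $b_l=\int u^l$, so that $b\in\ell_1$. Suppose that $|\zeta|=1$ and $\sum_la_l\zeta^l=0$. By (8) and (10), $\sum_l\zeta^l\hat u^l(\xi)=0$ for almost all $\xi$. This sum is continuous in $\xi$, so $\sum_lb_l\zeta^l=0$.

There are only finitely many such $\zeta$, and finite subsets of the circle are sets of spectral synthesis (Rudin, 1962, Section 7.2). This means that $b$ lies in the closed ideal of $\ell_1$ generated by $a$. We can therefore choose a finitely supported real sequence $c$ for which $\sum_l|(a\star c)_l-b_l|$ is as small as we like.

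Define $r^l\in L_2$ by $\hat r^l=(1-\chi_{[\delta]})\hat k^l$, and put

$$\widehat{\tilde k^l}=\chi_{[\delta]}\,(I_{l=0}+c_l/\gamma)+I_{|l|\le M}\,\widehat{r^l\omega^\eta}.$$

As in case (A), this is a configuration for small $\eta$. By (8),

$$\widehat{\tilde u^l}-\hat u^l=\chi_{[\delta]}\big((a\star c)_l-\hat u^l\big)+\gamma\,\hat e^l,$$

where

$$e^l=(\omega^\eta-1)(a\star r)^l-\sum_{|j|>M}a_{l-j}\,r^j\omega^\eta.$$

We choose $\delta$, $\eta$ and $M$ in this order.

First, $\|\chi_{[\delta]}\|_{\mathcal A}$ does not depend on $\delta$. By Lemma 2(b), dominated convergence and the choice of $c$, the first terms have a small sum of $\mathcal A$-norms when $\delta$ is small. By (10), we can at the same time make $\sum_l\|\chi_{[\delta]}(I_{l=0}+c_l/\gamma-\hat k^l)\|_2$ small.

Next, the transform of $(a\star r)^l$ is $(1-\chi_{[\delta]})(\hat u^l/\gamma+a_l)$, and it is supported in $\delta\le|\xi|\le T$. Inserting a smooth cutoff for that set shows that

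$$\sum_l\|(a\star r)^l\|_1\le C_\delta\sum_l\big(\|u^l\|_1+|a_l|\big)<\infty.$$

So, for small $\eta$, both $\sum_l\|(\omega^\eta-1)(a\star r)^l\|_1$ and $\sum_l\|(\omega^\eta-1)r^l\|_2$ are small.

Finally, $\|r^j\omega^\eta\|_1+\|r^j\omega^\eta\|_2\le C_\eta\|k^j\|_2$. By (10), the terms with $|j|>M$ are small for large $M$.

All the $\hat e^l$ are supported in one compact subset of $\mathbb R\setminus\{0\}$ that depends only on $\delta$ and $T$. By Lemma 2(c), $\sum_l\|\tilde u^l-u^l\|_1$ is small. The same choices make $\sum_l\|\tilde k^l-k^l\|_2$ small. □

**PROOF OF THEOREM 1.** The choice $\hat k=\chi$ is a simple configuration, so $Q_{\rm loc}(f)<\infty$.

For positivity, note that (8) holds for every configuration. Take $z=x_1$, and integrate against a smooth function supported in a compact subset of $(0,\infty)$, chosen so that its integral against $\sum_ia_{i1}\gamma_i$ is nonzero. This bounds $\|u^{x_1}\|_1+\sup_y\|k^y\|_2$ below by a positive constant. Since $\int\sigma\ge S\sup_y\|k^y\|_2$, we get $Q_{\rm all}(f)>0$.

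*Upper bounds.* Lemma 5 gives $\limsup h^{-m}\inf_K\mathbf EJ_n(K)\le Q_{\rm all}(f)$. For simple configurations, its kernels form local sequences. A sufficiently slow diagonal selection gives a local sequence with upper limit at most $Q_{\rm loc}(f)$.

*Lower bounds.* Take any sequence $K_n$, and pass to a subsequence along which $h^{-m}\,\mathbf EJ_n(K_n)$ tends to its lower limit. We may assume that this limit is finite. By Lemma 6, we may also assume that the kernels are band-limited. Apply Lemma 8 as follows.

- If the sequence is local, let $Z$ be the set of singular points. Case (A) of Lemma 9 applies.
- If there is one singular point, make the same choice. Then $Y=\{0\}$, and case (A) applies to every sequence.
- Under the assumptions of (b), let $Z$ be the arithmetic progression. Case (B) applies.

Let $\tilde{\mathbf k}$ be the configuration from Lemma 9, with its attached $\tilde u^z$, $\tilde w$, $\tilde\sigma$, and let $\tilde K_n$ be its kernel as in Lemma 5. Put $g_n=h^{-m}(K_n-\tilde K_n)\in L_1$. Then

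$$\beta_n=h^{-m}(\tilde K_n*f-f)+g_n*f.$$

By (7) and Lemma 9, $\|w_n-\tilde w-g_n*f\|_1\le\epsilon+o(1)$. So (9) yields

$$h^{-m}\,\mathbf EJ_n(K_n)\ge C(\tilde{\mathbf k},g_n)-3\epsilon-o(1).$$

The cost on the right is at least $Q_{\rm loc}(f)$ in case (A), and at least $Q_{\rm all}(f)$ in case (B). This proves (a) and (b).

With one singular point, the lower limit over all kernels is at least $Q_{\rm loc}(f)$, while the upper limit is at most $Q_{\rm all}(f)\le Q_{\rm loc}(f)$. This proves (c).

Finally, $\int\tilde K_n=1$ for every configuration. Thus the kernels of Lemma 5 integrate to one when $\int g=0$, and $\int g_n=0$ when $\int K_n=1$. The last assertion of the theorem follows. □
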